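\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[example]{Remark}

\newcommand{\per}{\operatorname{per}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ts}{\mathcal{T}^{\mathrm{s}}}
\newcommand{\Tm}{\mathcal{T}^{\min}}
\newcommand{\phis}{\phi_{\mathrm{s}}}
\newcommand{\eps}{\varepsilon}

\title{Sparse Random Permanents\\ and the Expected Size of Their Trellises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The permanent of an $n\times n$ matrix is a flow on a trellis whose vertices are
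sets of rows. Kiah, Vardy, and Yao (2021) pruned this trellis for a random matrix
whose entries are independently nonzero with probability $d/n$, and gave upper
bounds on the expected number of surviving vertices. We ask for the true growth
rate, and for that of the smallest trellis representing the same permutations.
For $\{0,1\}$-matrices in this model and every constant $d>0$, we prove the
following.
\begin{description}
\item[Nonzero permanents:]
The permanent is nonzero, that is, the associated random bipartite graph has a
perfect matching, with probability $e^{n\psi(d)+o(n)}$. The function $\psi$ is
explicit, and it equals the first-moment bound $\log d-1$ exactly when $d\le1$.
The probability that the matrix is invertible over the reals has the same exponent.
\item[Sparse trellis:]
The pruned trellis has expected size $(\phis+o(1))^n$. Here $\phis=1$ for $d\le1$
and $\phis=de^{1/d-1}$ for $1\le d\le2$, and we give a parametric formula for $d>2$.
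\item[Minimal trellis:]
Given that the permanent is nonzero, the minimal trellis for the given column order
has expected size $\bigl(2e^{\psi(d/2)-\psi(d)}+o(1)\bigr)^n$. This is exponential
if and only if $d>1$. It is exponentially smaller than the conditional expected
number of paths in the trellis if and only if $d>2$.
\end{description}
The main tool is an exact formula that reduces the probability of a perfect matching
to the same probability for graphs of minimum degree at least two.
\end{abstract}

\section{Introduction}

Let $A=(a_{ij})$ be an $n\times n$ matrix with entries in $\{0,1\}$, and write
$[n]=\{1,\dots,n\}$. The permanent $\per(A)$ counts the words in
\[
\cC(A)\triangleq\{\pi_1\pi_2\cdots\pi_n \text{ a permutation of } [n] :\
a_{\pi_j j}=1 \text{ for all } j\}.
\]
These words are the perfect matchings of the bipartite graph of $A$. We call $A$
\emph{matchable} if $\per(A)\neq0$.

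Kiah, Vardy, and Yao~\cite{KVY} treat sets of permutations as codes, and compute
permanents by running the Viterbi algorithm on a trellis for the code. Their
canonical trellis has $2^n$ vertices. For sparse $A$, they keep only the vertices
that can be reached from the root. If the entries of $A$ are independently nonzero
with probability $d/n$, they bound the expected size of this \emph{sparse trellis}
by an alternating double sum $U(n)\le\phi_T^n$, where $\phi_T=2-e^{-d}$, and they
estimate $\phi_U=\lim U(n)^{1/n}$ numerically. Their argument replaces the event that
a submatrix is matchable by the weaker event that it has no zero row or column.

How large is the sparse trellis really, and how large is the minimal trellis for
$\cC(A)$? Both questions lead to the quantity
\[
P_n(p)\triangleq\Pr\bigl(\per(A)\neq0\bigr),
\]
where, here and throughout, the entries of $A$ are independent and equal to $1$ with
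probability $p$. The regime that matters is $np\to c$ with $c$ constant.

This probability was first studied by Erd\H{o}s and R\'enyi~\cite{ER}, who located
its threshold at $p=(\log n)/n$. There, zero rows and columns are asymptotically the
only obstruction. For constant $c$, the \emph{typical} behavior is well understood.
The size of a maximum matching is known from the leaf-removal method of Karp and
Sipser~\cite{KS} and from local limits~\cite{BLS}, and the rank is known
from~\cite{CEGHR,GKSS}. Under a condition on the degrees, Frieze~\cite{Frieze}
proved that perfect matchings are typical, and Greenhill et al.~\cite{GHIM} recently
estimated expected permanents. Without such a condition, a perfect matching is an
exponentially rare event. Bordenave and Caputo~\cite{BC} provide a general large
deviation principle for sparse random graphs, with rates expressed through laws of
infinite rooted trees. To the best of our knowledge, the rate for this event has not
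been evaluated for any $c>1$.

\subsection{Our contributions: The probability of a nonzero permanent}

All logarithms are natural. For $\lambda\ge0$, define
\begin{equation}\label{eq:param}
\alpha\triangleq\frac{\lambda}{e^{\lambda}-1},\qquad
\beta\triangleq\frac{\lambda}{1-e^{-\lambda}},\qquad
\sigma\triangleq\lambda(1-\alpha),\qquad
C\triangleq\lambda+\alpha\beta,
\end{equation}
with $\alpha=\beta=1$ at $\lambda=0$. The function $C(\lambda)$ increases from $1$
to $\infty$. We show that $P_n(p)=e^{n\psi(c)+o(n)}$, where
\begin{equation}\label{eq:psi}
\psi(c)\triangleq
\begin{cases}
\log c-1 & \text{if } 0<c\le1,\\[1ex]
2\log\dfrac{c}{\beta}-1+\dfrac{\sigma}{c} & \text{if } c=C(\lambda)\ge1.
\end{cases}
\end{equation}
The first branch is the exponent of $\EE\per(A)=n!\,p^n$. It also follows from known
results on acyclic digraphs (see Remark~\ref{rem:credit}), so the new content is the
second branch. The two branches join in a third-order phase transition:
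$\psi(c)=\log c-1-(c-1)^3/6+O((c-1)^4)$ as $c\downarrow1$.

The transition has a structural meaning. Given that $A$ is matchable, leaf removal
leaves $o(n)$ rows if $c\le1$, and a fraction $\sigma/c$ of the rows if $c>1$.
Without conditioning, such a remainder appears only for $c>e$~\cite{KS,GKSS}.
We also prove that $\Pr(\det A\ne0)=e^{n\psi(c)+o(n)}$ over the reals.

\subsection{Our contributions: Sparse and minimal trellises}

Let $p=d/n$. We find the exact growth constant $\phis$ of the expected size of the
sparse trellis. Table~\ref{tab:constants} compares it with the bounds of~\cite{KVY}.

That expectation, however, is carried by rare matrices, since the sparse trellis ends
at the first zero column (Remark~\ref{rem:typical}). It is therefore natural to
condition on the event that there is something to compute, namely $\per(A)\ne0$.
Under this condition, the minimal trellis for $\cC(A)$ has expected size
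$(\phi_{\min}+o(1))^n$, where
\[
\phi_{\min}=2e^{\psi(d/2)-\psi(d)}.
\]
There are three phases. For $d\le1$, the expected size is subexponential. For
$1<d\le2$, it is exponential and has the same exponent as the expected number of
words in $\cC(A)$, so merging vertices gains nothing on this scale. For $d>2$,
merging gains an exponential factor.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|ccccc|}
\hline
 & $d$ & 2 & 3 & 4 & 5 & 6\\ \hline\hline
Sparse trellis, upper bound \cite{KVY} & $\phi_T$ & 1.865 & 1.950 & 1.982 & 1.993 & 1.998\\
Sparse trellis, estimated bound \cite{KVY} & $\phi_U$ & 1.403 & 1.637 & 1.778 & 1.864 & 1.917\\ \hline
Sparse trellis, exact & $\phis$ & 1.213 & 1.500 & 1.699 & 1.821 & 1.894\\
Minimal trellis given $\per(A)\neq0$, exact & $\phi_{\min}$ & 1.058 & 1.237 & 1.451 & 1.638 & 1.774\\
Probability that $\per(A)\ne0$, exact & $e^{\psi(d)}$ & 0.695 & 0.883 & 0.959 & 0.986 & 0.995\\ \hline
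\end{tabular}
\caption{Exponential growth constants for $p=d/n$, rounded to three decimals}
\label{tab:constants}
\end{table}

Our trellis results concern expected sizes, up to factors $e^{o(n)}$. We do not
determine the typical size of the conditioned trellis for $d>1$. Nor do we claim a
record running time: as Curticapean~\cite{Curticapean} points out, recent algorithms
for \#3-SAT count the perfect matchings of sparse graphs in time $2^{o(n)}$.

\section{Sparse and minimal trellises}

In this section, we define the two trellises and express their expected sizes through
$P_n(p)$. We then state our theorem on $P_n(p)$ and derive the growth constants from it.

A \emph{trellis} is an edge-labeled directed graph with vertex classes
$V_0,\dots,V_n$, in which every edge goes from some $V_{j-1}$ to $V_j$, and $V_0$ and
$V_n$ have at most one vertex each. It \emph{represents} the set of label sequences of
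its paths from $V_0$ to $V_n$. Its \emph{size} $|\mathcal T|$ is its number of
vertices. We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$, and we
denote complements by a bar. The empty matrix is matchable.

\begin{definition}
The \emph{sparse trellis} $\Ts(A)$ of~\cite{KVY} has as its vertices at depth $j$ the
$j$-subsets $S\subseteq[n]$ such that $A[S,[j]]$ is matchable. An edge labeled $i$
joins the vertex $S\setminus\{i\}$ to the vertex $S$ at depth $j$ whenever $i\in S$
and $a_{ij}=1$. The \emph{minimal trellis} $\Tm(A)$ is the subgraph induced by those
$S$ for which $A[\overline S,\overline{[j]}]$ is matchable as well.
\end{definition}

Both trellises represent $\cC(A)$. The vertices of $\Tm(A)$ at depth $j$ are exactly
the sets $\{\pi_1,\dots,\pi_j\}$ with $\pi\in\cC(A)$. In any trellis for $\cC(A)$, two
words with different such sets pass through different vertices at depth $j$, since
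otherwise splicing their paths would give a word that is not a permutation. Hence
$\Tm(A)$ has the fewest possible vertices at every depth. It can be built in
polynomial time per vertex, by a forward search that tests each candidate with a
matching algorithm.

The two submatrices in the definition are independent. Therefore
\begin{equation}\label{eq:sizes}
\EE|\Ts(A)|=\sum_{j=0}^n\binom nj P_j(p),\qquad
\EE\bigl[\,|\Tm(A)| \bigm| \per(A)\ne0\,\bigr]
=\sum_{j=0}^n\binom nj\frac{P_j(p)P_{n-j}(p)}{P_n(p)} .
\end{equation}

\begin{theorem}\label{thm:main}
If $n\to\infty$ and $np\to c\in(0,\infty)$, then $\frac1n\log P_n(p)\to\psi(c)$.
\end{theorem}

Sections~\ref{sec:leaves} and~\ref{sec:rate} prove this theorem. To apply it, set
\[
g(c)\triangleq c\,\bigl(\psi(c)-\log c+1\bigr),\qquad g(0)\triangleq0.
\]
The next lemma is elementary, and its proof is in Appendix~\ref{app:calculus}.

\begin{lemma}\label{lem:calculus}
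For $\lambda>0$, we have $\beta=\alpha+\lambda=\alpha e^\lambda$, $\alpha<1$, and
$\alpha\beta<1$. The functions $\sigma$ and $C$ are increasing bijections from
$[0,\infty)$ onto $[0,\infty)$ and $[1,\infty)$, respectively. The function $g$ is
continuously differentiable and vanishes on $[0,1]$. On $[1,\infty)$, its derivative
is $g'(c)=\log(c/\beta^2)$, which is strictly decreasing.
\end{lemma}

\begin{theorem}\label{thm:sparse}
Fix $d>0$ and let $p=d/n$. Then $(\EE|\Ts(A)|)^{1/n}\to\phis$, where $\phis=1$ for
$d\le1$ and $\phis=de^{1/d-1}$ for $1\le d\le2$. For $d>2$,
\[
\phis=\Bigl(1+\frac{C^2}{\beta^2}\Bigr)e^{-(C-\sigma)/d},
\]
evaluated at the unique $\lambda>0$ with $C+\beta^2/C=d$.
\end{theorem}

\begin{proof}
Let $H(x)=-x\log x-(1-x)\log(1-x)$. If $j/n\to x>0$, then $jp\to xd$, and
Theorem~\ref{thm:main} gives
\[
\frac1n\log\Bigl(\binom njP_j(p)\Bigr)\to f(x)\triangleq H(x)+x\psi(xd)
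=-(1-x)\log(1-x)+x\log d-x+\frac{g(xd)}d .
\]
If $j/n\to0$, the upper limit is at most $f(0)=0$, because $P_j\le1$. The first sum
in~\eqref{eq:sizes} has $n+1$ terms, and its term $j=0$ equals $1$. Passing to
convergent subsequences of $j/n$, we obtain $\log\phis=\max_{[0,1]}f$.

The derivative $f'(x)=\log(d-xd)+g'(xd)$ is strictly decreasing. For $d\le1$, the
maximum is at $x=0$. For $1\le d\le2$, it is at $x=1-1/d$, where $xd\le1$ and
$f=\log d-1+1/d$. For $d>2$, we have $f'(1/d)>0$, so the maximum is at the unique $x$
for which $c=xd>1$ satisfies $d-c=\beta^2/c$. At this point $x/(1-x)=c^2/\beta^2$, and
\[
f(x)=H(x)+x\log\frac{x}{1-x}-\frac{c-\sigma}{d}=-\log(1-x)-\frac{c-\sigma}d .
\qedhere
\]
\end{proof}

\begin{remark}\label{rem:typical}
The index of the first zero column of $A$ is bounded in probability, since each column
is zero with probability tending to $e^{-d}$. The sparse trellis has no vertices from
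that depth on. At depth $j$, its number of vertices is at most the product of the
first $j$ column sums. Thus $|\Ts(A)|$ is bounded in probability for every $d$.
\end{remark}

\begin{theorem}\label{thm:minimal}
Fix $d>0$, let $p=d/n$, and let $\EE^*$ denote expectation given $\per(A)\neq0$. If
$j/n\to x\in(0,1)$, then the vertex class $V_j$ of $\Tm(A)$ satisfies
\begin{equation}\label{eq:profile}
\frac1n\log\EE^*|V_j|\to\frac{g(xd)+g(d-xd)-g(d)}{d}.
\end{equation}
Moreover, $(\EE^*|\Tm(A)|)^{1/n}\to\phi_{\min}=2e^{\psi(d/2)-\psi(d)}$. We have
$\phi_{\min}>1$ if and only if $d>1$. Finally,
$\phi_{\min}\le\lim(\EE^*\per(A))^{1/n}$, with equality if and only if $d\le2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the $j$-th term of the second sum in~\eqref{eq:sizes} has
exponent
\[
H(x)+x\psi(xd)+(1-x)\psi(d-xd)-\psi(d).
\]
Substituting $\psi(c)=\log c-1+g(c)/c$ gives~\eqref{eq:profile}. Terms with $j/n\to0$
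or $j/n\to1$ are at most $e^{o(n)}$. The right side of~\eqref{eq:profile} is concave,
is symmetric about $x=1/2$, and vanishes at both ends. Hence the exponent of the sum is
\[
\frac{2g(d/2)-g(d)}{d}=\log2+\psi(d/2)-\psi(d).
\]
This is positive exactly when $g$ is not linear on $[0,d]$, that is, when $d>1$. On the
other hand, $\EE^*\per(A)=n!\,p^n/P_n(p)$ has exponent $-g(d)/d$. The two exponents
differ by $2g(d/2)/d$, which is zero for $d\le2$ and negative for $d>2$.
\end{proof}

\section{Leaf removal and an exact formula}\label{sec:leaves}

In this section, we split $P_n(p)$ into nonnegative terms, according to what is left
after leaf removal. The size $n$ and the probability $p\in(0,1)$ are arbitrary here,
and $q\triangleq1-p$.

A \emph{leaf} is a row or column containing exactly one $1$. To \emph{remove} it, we
delete the row and the column through that $1$. This preserves the permanent. In a
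matchable matrix, the $1$ of a leaf belongs to every perfect matching. So two leaves
either share their $1$, or have their $1$'s in distinct rows and distinct columns, and
then their removals commute. It follows that the outcome of exhaustive removal does not
depend on the order.

\begin{definition}
The \emph{core} of a matchable matrix is the submatrix left by exhaustive leaf removal.
Let $P_{n,k}$ be the probability that $A$ is matchable and its core has order $k$.
\end{definition}

Thus $P_n(p)=\sum_kP_{n,k}$, and $P_{k,k}$ is the probability that a $k\times k$
matrix is matchable and has all row and column sums at least two.

Removing a column leaf does not change the sums of the remaining rows. We use two
consequences of this.
\begin{itemize}
\item[(L1)] If a matchable matrix has no row leaf, then its core is reached by removing
column leaves only.
\item[(L2)] A nonempty matchable matrix with empty core has a row leaf. Otherwise, the
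last row to be removed would have sum at least two in a $1\times1$ matrix. By symmetry
it also has a column leaf, and so it can be emptied by removing column leaves only.
\end{itemize}
Our formula involves the deformed exponential
\[
D(x)\triangleq\sum_{i\ge0}\frac{(-x)^i}{i!}\,q^{\binom i2}.
\]

\begin{proposition}\label{prop:exact}
For $0\le k\le n$,
\begin{equation}\label{eq:exact}
P_{n,k}=\frac{n!^2}{k!^2}\;p^{n-k}\,q^{\binom n2-\binom k2}\;P_{k,k}\;
[x^{n-k}]\,\frac{D(q^kx)}{D(x)^2}.
\end{equation}
\end{proposition}

\begin{proof}
To a sequence $(b_n)$, attach the formal series
$\widehat b(x)=\sum_n b_nx^n/\bigl(n!^2p^nq^{\binom n2}\bigr)$. Since
$i(n-1)-\binom n2=\binom i2-\binom{n-i}2$, for every number $v$ the relation
\begin{equation}\label{eq:ie}
b'_n=\sum_{i=0}^n(-1)^i\binom ni^2 i!\,\bigl(vpq^{n-1}\bigr)^i\,b_{n-i}
\quad\text{for all } n
\end{equation}
is equivalent to $\widehat{b'}(x)=D(vx)\,\widehat b(x)$. Let $R_{n,k}$ be the
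probability that $A$ is matchable, has a core of order $k$, and has no row leaf. Let
$\widehat P_k$ and $\widehat R_k$ be the series of $(P_{n,k})_n$ and $(R_{n,k})_n$.

First, we apply inclusion-exclusion to the row leaves. In a matchable matrix, any $i$
row leaves have their $1$'s in distinct columns. There are $\binom ni^2i!$ ways to
choose these rows and $1$'s, and each choice occurs with probability $(pq^{n-1})^i$.
Given the choice, $A$ is matchable with a core of order $k$ if and only if the
complementary submatrix is. So \eqref{eq:ie} holds with $v=1$, $b_n=P_{n,k}$, and
$b'_n=R_{n,k}$. That is,
\begin{equation}\label{eq:RP}
\widehat R_k(x)=D(x)\widehat P_k(x).
\end{equation}
By (L2), we have $\widehat R_0=1$, and hence $\widehat P_0=1/D$.

Next, fix $k$-sets $I,J\subseteq[n]$ and put $j=n-k$. By (L1) and (L2), the matrix $A$
is matchable with core $A[I,J]$ and has no row leaf if and only if the following hold:
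\begin{itemize}
\item[(i)] $A[I,J]$ is matchable and has no leaf;
\item[(ii)] $A[I,\overline J]=0$;
\item[(iii)] $A[\overline I,\overline J]$ is matchable with empty core, and no row in
$\overline I$ is a leaf of $A$.
\end{itemize}
These events are independent. The first two have probabilities $P_{k,k}$ and $q^{kj}$.
Let $b'_j$ be the probability of (iii). When $A[\overline I,\overline J]$ is matchable,
a row in $\overline I$ is a leaf of $A$ exactly when it is a leaf of this submatrix and
vanishes on $J$. The same inclusion-exclusion therefore gives~\eqref{eq:ie} with
$v=q^k$ and $b_j=P_{j,0}$, so $\widehat{b'}(x)=D(q^kx)/D(x)$.

Summing over $I$ and $J$ gives $R_{n,k}=\binom nk^2P_{k,k}\,q^{kj}\,b'_j$. Because
$\binom n2=\binom k2+\binom j2+kj$, this says that
\[
\widehat R_k(x)=\frac{P_{k,k}\,x^k}{k!^2p^kq^{\binom k2}}\cdot\frac{D(q^kx)}{D(x)} .
\]
Now divide by $D(x)$ and use~\eqref{eq:RP}.
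\end{proof}

\begin{example}
Let $n=3$ and $p=1/2$. Then $P_{0,0}=1$, $P_{1,1}=0$, $P_{2,2}=1/16$, and
$P_{3,3}=34/512$. Formula~\eqref{eq:exact} gives $P_{3,0}=150/512$ and
$P_{3,2}=63/512$. Indeed, $150+63+34=247$ of the $512$ binary $3\times3$ matrices are
matchable.
\end{example}

\begin{remark}\label{rem:credit}
The term $P_{n,0}$ is $n!\,p^n$ times the probability that a random digraph is acyclic,
and $\widehat P_0=1/D$ is the enumeration of acyclic digraphs due to
Robinson~\cite{Robinson} and Stanley~\cite{Stanley}. Quotients $D(vx)/D(x)$ count such
digraphs by their sources or sinks; see Gessel~\cite{Gessel}. Precise asymptotics for
the probability of acyclicity are in~\cite{DPRRW}, and they imply
Theorem~\ref{thm:main} for $c\le1$. For $c>1$, we shall see that the term $k=0$ is
exponentially smaller than the sum.
\end{remark}

\section{The probability of a nonzero permanent}\label{sec:rate}

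In this section, we estimate the factors of~\eqref{eq:exact} and then maximize over $k$.
Throughout, $np\to c\in(0,\infty)$ and $h\triangleq-\log q$, so that $hn\to c$ and
$p/h=1+O(1/n)$. We let $k=k(n)$ be a sequence with $0\le k\le n$ and $hk\to s\in[0,c]$.

\subsection{The core}

Let $\xi(y)\triangleq e^y-1-y$. From~\eqref{eq:param}, we get
$\xi(\lambda)=\sigma/\alpha$ and $\xi'(\lambda)/\xi(\lambda)=\lambda/\sigma$. For
$s>0$, the derivative of $2s\log\xi(y)-y^2$ in $y$ thus has the sign of $s-\sigma(y)$.
Taking $\lambda$ with $\sigma(\lambda)=s$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma(s)\triangleq\max_{y>0}\bigl(2s\log\xi(y)-y^2\bigr)
=2s\log\frac s\alpha-\lambda^2,
\qquad \Gamma'(s)=2\log\frac s\alpha .
\end{equation}
With $\Gamma(0)\triangleq0$, this function is continuous on $[0,\infty)$.

We use two published results.
\begin{itemize}
\item (Frieze~\cite{Frieze}) Fix $\mu>2$. A uniformly random bipartite graph with $k+k$
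vertices, $\lfloor\mu k\rfloor$ edges, and minimum degree at least two has a perfect
matching with probability tending to $1$ as $k\to\infty$.
\item (McKay~\cite{McKay}) Let $(r_i)$ and $(r'_j)$ both have sum $m\to\infty$ and
maximum $o(m^{1/4})$. The number of $\{0,1\}$-matrices with these row and column sums is
\[
\frac{m!}{\prod_i r_i!\prod_j r'_j!}\,
\exp\Bigl(-\frac{\sum_i r_i(r_i-1)\sum_j r'_j(r'_j-1)}{2m^2}+o(1)\Bigr).
\]
\end{itemize}

\begin{lemma}\label{lem:core}
We have $\limsup h\log P_{k,k}\le\Gamma(s)-s^2$. If $s>0$, then
$h\log P_{k,k}\to\Gamma(s)-s^2$.
\end{lemma}

\begin{proof}
Let $N(k,m)$ count the $k\times k$ binary matrices with $m$ ones and all row and column
sums at least two. Listing the ones in any of $m!$ orders gives two maps $[m]\to[k]$
whose fibers all have size at least two. There are $m!\,[y^m]\xi(y)^k$ such maps. Hence
$N(k,m)\le m!\,\xi(y)^{2k}y^{-2m}$ for every $y>0$.

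Put $w=p/q$ and choose $y^2=wm$. Since $m!\le em\,(m/e)^m$ for $m\ge1$,
\[
p^mq^{k^2-m}N(k,m)\le em\,q^{k^2}e^{-m}\xi(y)^{2k}\le em\,q^{k^2}e^{\Gamma(wk)/w}.
\]
Summing over $m\le k^2$ proves the upper bound, as $w\sim h$. (For $k=0$ it is trivial.)

Now let $s=\sigma(\lambda)>0$. Let $r_1,\dots,r_k$ be independent, with
$\Pr(r_i=r)=\lambda^r/(r!\,\xi(\lambda))$ for $r\ge2$. Their mean is
$\mu=\lambda^2/s>2$. Put $m=\lfloor\mu k\rfloor$. By the local limit theorem,
$\Pr(\sum r_i=m)=\Omega(k^{-1/2})$, whereas $\Pr(\max r_i>\log k)=k^{-\omega(1)}$. So
the sum of $1/\prod r_i!$, over all sequences with $2\le r_i\le\log k$ and
$\sum r_i=m$, is $\Omega\bigl(k^{-1/2}\xi(\lambda)^k\lambda^{-m}\bigr)$. McKay's
formula now gives
\[
N(k,m)\ge m!\,\xi(\lambda)^{2k}\lambda^{-2m}e^{-O(\log^2k)} .
\]
By Frieze's theorem, almost all of these $N(k,m)$ matrices are matchable. Since
$pm\to\lambda^2$, we conclude that
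$P_{k,k}\ge q^{k^2}e^{-m}\xi(\lambda)^{2k}e^{-o(n)}$. This is the required lower bound.
\end{proof}

\subsection{The removed rows and columns}

Let $T(u)=\sum_{j\ge1}t_ju^j$ be the tree function, where $t_j=j^{j-1}/j!$. Recall that
the series converges on $[0,1/e]$, that $T=ue^T$, and that $T(ye^{-y})=y$ for
$0\le y\le1$. Define
\[
Z(u)\triangleq\sum_{j\ge1}\frac{t_ju^j}{j}=T(u)-\frac{T(u)^2}2,\qquad
Q_k(u)\triangleq\frac{D(q^ku/h)}{D(u/h)^2},
\]
and note that $uZ'(u)=T(u)$. The link between $\log D$ and trees goes back to Mallows
and Riordan~\cite{MR}. We need only the following consequence, which we prove directly.

\begin{lemma}\label{lem:shell}
For every fixed $u\in(0,1/e]$,
\[
\limsup\; h\log\bigl([z^{n-k}]Q_k(z)\bigr)\le 2Z(u)-Z(ue^{-s})-(c-s)\log u .
\]
If $u<1/e$ and $2T(u)-T(ue^{-s})=c-s$, then the limit exists and equals the right side.
\end{lemma}

\begin{proof}
As formal series, write $D(z/h)=\exp\bigl(-\frac1h\sum_{j\ge1}y_jz^j/j\bigr)$. The
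identity $D'(x)=-D(qx)$ gives
\[
\sum_{j\ge1}y_jz^j=z\,\frac{D(qz/h)}{D(z/h)}
=z\exp\Bigl(\sum_{j\ge1}\frac{1-e^{-hj}}{hj}\,y_jz^j\Bigr).
\]
The fractions in the exponent lie in $[0,1]$ and tend to $1$ as $h\to0$. Comparing with
$T=ze^T$, we find by induction on $j$ that $y_1=1$, that $0\le y_j\le t_j$, and that
$y_j\to t_j$. Consequently,
\[
Q_k(z)=\exp\Bigl(\sum_{j\ge1}\theta_jz^j\Bigr),\qquad
\theta_j=\frac{(2-q^{kj})\,y_j}{hj}\ge0 .
\]
Dominated convergence gives $h\log Q_k(u)\to2Z(u)-Z(ue^{-s})$. Let $X_j$ be independent
Poisson variables with means $\theta_ju^j$, and let $X=\sum_j jX_j$. Then
\[
[z^{n-k}]Q_k(z)=Q_k(u)\,u^{-(n-k)}\Pr(X=n-k),
\]
which proves the upper bound.

Under the additional hypothesis, $h\,\EE X\to2T(u)-T(ue^{-s})=c-s$, so
$\EE X=n-k+o(n)$. As $u<1/e$, the variance of $X-X_1$ is at most
$\frac2h\sum_jjt_ju^j=O(n)$. With probability tending to $1$, the variable $X-X_1$ is
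therefore within $n^{2/3}$ of its mean. The independent Poisson variable $X_1$ has mean
$\Theta(n)$, so by Stirling's formula it takes any given integer value within $o(n)$ of
its mean with probability $e^{-o(n)}$. Hence $\Pr(X=n-k)=e^{-o(n)}$.
\end{proof}

\subsection{The dominant core size}

We now prove Theorem~\ref{thm:main} together with the following statement. Let $s^*=0$
if $c\le1$, and let $s^*=\sigma(\lambda)$ if $c=C(\lambda)>1$.

\begin{theorem}\label{thm:core}
Let $np\to c\in(0,\infty)$ and fix $\eps>0$. Given that $A$ is matchable, the order of
its core is within $\eps n$ of $(s^*/c)n$ with probability $1-e^{-\Omega(n)}$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:core}]
The coefficient in~\eqref{eq:exact} equals $h^{n-k}[z^{n-k}]Q_k(z)$. By Stirling's
formula,
\[
h\log\Bigl(\frac{n!^2}{k!^2}(ph)^{n-k}q^{\binom n2-\binom k2}\Bigr)\to
2(c\log c-c)-2(s\log s-s)-\frac{c^2-s^2}2 .
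\]
Combining this with Lemmas~\ref{lem:core} and~\ref{lem:shell}, we obtain
\begin{equation}\label{eq:upper}
\limsup h\log P_{n,k}\le\Phi(s)\triangleq\inf_{0<u\le1/e}F(s,u),
\end{equation}
where
\begin{align*}
F(s,u)\triangleq{}&2(c\log c-c)-2(s\log s-s)-\frac{c^2+s^2}2+\Gamma(s)\\
&+2Z(u)-Z(ue^{-s})-(c-s)\log u .
\end{align*}

\emph{Step 1: the maximizer of $\Phi$.}
We have
\begin{equation}\label{eq:du}
u\,\partial_uF=2T(u)-T(ue^{-s})-(c-s)=\sum_{j\ge1}(2-e^{-js})t_ju^j-(c-s),
\end{equation}
which is strictly increasing in $u$. So for $s<c$, the infimum is attained at a unique
$u(s)\in(0,1/e]$, which is locally bounded away from $0$. Thus $\Phi$ is continuous on
$[0,c)$. It is also continuous at $c$, because the second line of $F$ is nonnegative,
and it tends to $0$ as $s\to c$ if we take $u=c-s$.

Let $0<s<c$, and take $\lambda>0$ with $\sigma(\lambda)=s$. We apply the envelope
theorem, together with~\eqref{eq:Gamma} and $\log T(v)=\log v+T(v)$. At $u=u(s)$, this
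gives
\begin{equation}\label{eq:ds}
\Phi'(s)=\partial_sF=-2\log\alpha-s+\log u+T(ue^{-s})=\log\frac{T(ue^{-s})}{\alpha^2}.
\end{equation}
Put $a=\alpha\beta<1$ and $u_\lambda=ae^{-a}<1/e$. From
$\beta=\alpha+\lambda=\alpha e^\lambda$, we get
\begin{equation}\label{eq:ids}
a=\alpha^2e^\lambda,\qquad a+s=\lambda+\alpha^2 .
\end{equation}
Hence $u_\lambda e^{-s}=\alpha^2e^{-\alpha^2}$, so that $T(u_\lambda)=a$ and
$T(u_\lambda e^{-s})=\alpha^2$. By~\eqref{eq:ds}, the sign of $\Phi'(s)$ is that of
$u(s)-u_\lambda$. At $u=u_\lambda$, the expression~\eqref{eq:du} equals
\[
2a-\alpha^2-c+s=C(\lambda)-c.
\]
Therefore $\Phi'(s)$ has the sign of $c-C(\lambda)$. Since $\sigma$ and $C$ are
increasing and $C(0)=1$, the unique maximizer of $\Phi$ on $[0,c]$ is $s^*$.

\emph{Step 2: the maximum value.}
If $c\le1$, then $u(0)=ce^{-c}$ and $Z(u(0))=c-c^2/2$, which gives
$\Phi(0)=c\log c-c$.

If $c>1$, then at $s=s^*$ we have $c=\lambda+a$ and $u(s)=u_\lambda$. Using
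$\log u_\lambda=2\log\alpha+\lambda-a$, we obtain
\begin{align*}
\Phi(s)=2c\log\frac c\alpha&+\bigl[-2c+2s+2a-\alpha^2\bigr]\\
&+\Bigl[-\frac{c^2+s^2}2-\lambda^2-a^2+\frac{\alpha^4}2-(c-s)(\lambda-a)\Bigr].
\end{align*}
Substitute $\alpha^2=s+a-\lambda$ from~\eqref{eq:ids}. The first bracket becomes $s-c$,
and the second becomes $-2c\lambda$. So $\Phi(s^*)=2c\log(c/\beta)+s^*-c$. In both
cases, $\Phi(s^*)=c\,\psi(c)$.

\emph{Step 3: conclusion.}
Choose $k(n)$ to maximize $P_{n,k}$, and pass to subsequences along which $hk$
converges. Then~\eqref{eq:upper} gives $\limsup h\log P_n(p)\le c\,\psi(c)$.

For the lower bound when $c>1$, take $k=\lfloor s^*/h\rfloor$ and $u=u_\lambda$. When
$c<1$, take $k=0$ and $u=ce^{-c}$, and recall that $P_{0,0}=1$. In both cases $u<1/e$
and~\eqref{eq:du} vanishes. So the estimates of Lemmas~\ref{lem:core}
and~\ref{lem:shell} are attained, and $h\log P_{n,k}\to c\,\psi(c)$. The case $c=1$
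follows because $P_n(p)$ is increasing in $p$ and $\psi$ is continuous. As $hn\to c$,
this proves Theorem~\ref{thm:main}.

Finally, restrict the maximization to those $k$ with $|k/n-s^*/c|\ge\eps$. The same
subsequence argument gives an exponent strictly below $\psi(c)$, since $s^*$ is the
unique maximizer of the continuous function $\Phi$. This proves Theorem~\ref{thm:core}.
\end{proof}

\section{Determinants}

In this section, we show that cancellation in the determinant does not change the
exponent. Ranks and determinants are taken over the reals.

\begin{theorem}\label{thm:det}
If $np\to c\in(0,\infty)$, then $\frac1n\log\Pr(\det A\ne0)\to\psi(c)$.
\end{theorem}

The proof uses a deterministic lemma. It combines the matching polynomial with the
integrality argument from L\"uck's approximation theorem~\cite{Lueck}. Let $\nu(A)$ be
the size of a maximum matching in the graph of $A$.

\begin{lemma}\label{lem:rank}
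For every $\Delta\ge2$ and $\eps>0$, there is an $\ell$ with the following property. If
the graph of an $n\times n$ binary matrix $A$ has maximum degree at most $\Delta$ and no
cycle of length at most $\ell$, then $\rank A\ge\nu(A)-\eps n$.
\end{lemma}

\begin{proof}
Let $m_i$ be the number of matchings with $i$ edges. We compare the characteristic
polynomial of the graph with its matching polynomial $\sum_i(-1)^im_ix^{2n-2i}$. They
have zero as a root with multiplicities $2(n-\rank A)$ and $2(n-\nu(A))$, respectively.
All roots of both are real and lie in $[-2\Delta,2\Delta]$. For the matching polynomial,
this is the theorem of Heilmann and Lieb~\cite{HL}.

In the characteristic polynomial, the coefficient of $x^{2n-i}$ is a signed sum over
subgraphs on $i$ vertices whose components are edges or cycles. For $i\le\ell$, no cycle
can occur, so the two polynomials share these coefficients. By Newton's identities,
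every polynomial of degree at most $\ell$ has the same sum over the two multisets of
roots.

The product of the nonzero roots of the matching polynomial is a nonzero integer. So for
$0<\delta<1$, at most $2n\log(2\Delta)/\log(1/\delta)$ of these roots lie in
$(-\delta,\delta)$. For even $\ell$, summing $(1-x^2/4\Delta^2)^{\ell/2}$ over the two
multisets gives
\[
n-\rank A\le n-\nu(A)+n\,\frac{\log(2\Delta)}{\log(1/\delta)}
+n\Bigl(1-\frac{\delta^2}{4\Delta^2}\Bigr)^{\ell/2}.
\]
Now choose $\delta$ small and then $\ell$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
An invertible matrix is matchable, which gives the upper bound.

For the lower bound, fix $B\ge1$ such that $A$ has more than $Bn$ ones with probability
$o(P_n(p))$. This is possible by Theorem~\ref{thm:main} and the Chernoff bound. Fix a
small $\eps>0$, put $\Delta=2B/\eps$, and take $\ell$ from Lemma~\ref{lem:rank}. The
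expected number of cycles of length at most $\ell$ is bounded by a constant $\Lambda$.
So the probability of $t=\lceil\eps n/\ell\rceil$ vertex-disjoint such cycles is at most
$\Lambda^t/t!=e^{-\omega(n)}$.

With probability at least $P_n(p)/2$, therefore, $A$ is matchable, has at most $Bn$
ones, and has a set of at most $\eps n$ vertices meeting all these short cycles. At most
$\eps n$ vertices then have degree above $\Delta$. Set the rows and columns of both kinds
of vertices to zero. This lowers $\nu$ by at most $2\eps n$ and does not raise the rank.
By Lemma~\ref{lem:rank}, the original matrix has corank at most $3\eps n$. Writing
$\mathcal E_r$ for the event that $A$ has corank $r$ and at most $Bn$ ones, we conclude
that
\begin{equation}\label{eq:corank}
\sum_{r\le3\eps n}\Pr(\mathcal E_r)\ge P_n(p)/2 .
\end{equation}

For each $A\in\mathcal E_r$, fix an invertible submatrix of order $n-r$. Its Schur
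complement is zero. In the complementary $r\times r$ block, flip the entries along any
one of the $r!$ permutations. The Schur complement becomes a signed permutation matrix,
so the resulting matrix $A'$ is invertible. It has at most $(B+1)n$ ones.

Give weight $q/p$ to each one of $A'$ and weight $p/q$ to each zero. The total weight is
at most $(B'n)^2$, for a constant $B'\ge1$ depending only on $B$ and $c$. The ratio
$\Pr(A)/\Pr(A')$ is the product of the weights of the $r$ flipped positions. Summing over
all $r$-sets of positions, we see that the matrices $A$ leading to a given $A'$ have
total probability at most $\Pr(A')(B'n)^{2r}/r!$. Hence
\[
r!\,\Pr(\mathcal E_r)\le\frac{(B'n)^{2r}}{r!}\,\Pr(\det A\neq0).
\]
For $3\eps\le1$, we have
$\sum_{r\le3\eps n}(B'n)^r/r!\le(eB'/3\eps)^{3\eps n}$. So~\eqref{eq:corank} yields
\[
P_n(p)\le2\Bigl(\frac{eB'}{3\eps}\Bigr)^{6\eps n}\Pr(\det A\ne0).
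\]
Letting $n\to\infty$ and then $\eps\to0$ completes the proof.
\end{proof}

\appendix

\section{Properties of the rate function}\label{app:calculus}

In this appendix, we verify the elementary facts about~\eqref{eq:param}
and~\eqref{eq:psi}.

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
The relations $\beta=\alpha+\lambda=\alpha e^\lambda$ and $\alpha<1$ are immediate, and
$\alpha\beta=\bigl(\frac{\lambda/2}{\sinh(\lambda/2)}\bigr)^2<1$. Differentiating in
$\lambda$ gives $\alpha'=\alpha(1-\beta)/\lambda$ and $\beta'=\beta(1-\alpha)/\lambda$.
Therefore
\[
\sigma'=1-2\alpha+\alpha\beta=(1-\alpha)^2+\alpha\lambda>0,\qquad
C'=1-\alpha\beta\,\frac{\lambda-2(1-\alpha)}{\lambda}>0 .
\]
Both $\sigma$ and $C$ are unbounded, with $\sigma(0)=0$ and $C(0)=1$.

Next, $C/\beta^2=\lambda/\beta^2+e^{-\lambda}$, so
\[
\Bigl(\frac C{\beta^2}\Bigr)'=\frac{2\alpha-1-\alpha\beta}{\beta^2}
=-\frac{\sigma'}{\beta^2}<0 .
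\]
For $c=C(\lambda)$, formula~\eqref{eq:psi} reads $g=C\log(C/\beta^2)+\sigma$. Its
derivative in $\lambda$ is $C'\log(C/\beta^2)$. Thus $g'(c)=\log(c/\beta^2)$, which is
strictly decreasing, and $g(1)=g'(1)=0$. On $[0,1]$, the function $g$ vanishes by
definition.
\end{proof}

The same computation gives $g''(c)=-\sigma'/(CC')=-(c-1)+O((c-1)^2)$ as
$c\downarrow1$. This yields the cubic expansion of $\psi$ stated in the introduction.

\end{document}
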